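# The Compatibility Model Is Complete for Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

In the model of Balcan and Blum, unlabeled data helps by estimating a loss on hypotheses. Few labels are needed when few hypotheses have a loss comparable to that of the target. This mechanism accounts for many particular algorithms, but it was not known whether it accounts for all of them.

We prove that it does when examples are $n$-bit strings. Every semi-supervised learner that uses $m$ labels is matched by an unlabeled loss, evaluated on one example at a time, that leaves a search space of about $2^m$ hypotheses. Moreover, a single loss does this for all learners of a given circuit size, up to their description length. It is a penalized log-likelihood. Thus an assumption is learnable from few labels and polynomially many unlabeled examples if and only if it has a polynomial-size explanation in the model.

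We also determine the limits of this equivalence. We find, up to logarithmic factors, the precision to which the loss must be measured. On infinite domains the equivalence is false, even for losses on $k$-tuples. Under a standard cryptographic assumption it is also false for losses that can be optimized efficiently.

## 1. INTRODUCTION

Balcan and Blum [2010] proposed a general account of why unlabeled data saves labels. The learner has a hypothesis class $\mathcal C$ and a compatibility function $\chi(h,x)$. Unlabeled data estimates the average of $\chi$ for each hypothesis, and labels choose among the hypotheses that score about as well as the target. Margins, co-training, graph cuts and mixture models all fit this description.

Their theorems say that a small compatible set is *sufficient* for learning from few labels. Supervised learning has converses to its sufficient conditions: learnability forces finite VC-dimension, and it forces data compression [Board and Pitt 1990; Schapire 1990]. To our knowledge, no converse was known for the compatibility model.

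There are reasons to doubt that one exists. The compatibility of a hypothesis is a linear function of the data distribution. An algorithm, in contrast, may count collisions, build neighborhood graphs, or solve equations assembled from many examples. It may also rely on one particular solution to an optimization problem, whereas the model must control every hypothesis that scores nearly as well.

### 1.1 Our Contribution

We prove the converse. Our hypotheses have two parts: a generative model of the unlabeled data, and a classifier. Three facts make this work.

- A model of nearly optimal penalized likelihood can stand in for the true distribution. If a learner behaved differently on the two, the difference could be used to improve the model.
- Synthetic examples can stand in even for the *labeled* sample. Some labeling of them is almost as useful as real data, although the target may have no short description.
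- One fixed perturbation of the penalty leaves only polynomially many nearly optimal models, for all distributions at once.

The first fact builds on a known principle, which we discuss in Section 5. The other two turn it into a bound on the number of compatible hypotheses.

### 1.2 Summary of Main Results

Let a learner $A$ use $m_l$ labeled and $m_u$ unlabeled examples of $n$ bits each, and put $N=m_l+m_u+1$.

1. **A learner's error is an unlabeled error rate** (Theorems 5 and 6). There is a compatibility notion under which the unlabeled error of each target $f$ is approximately an increasing affine function of the error of $A$ on $f$. The compatible set has a cover of size $2^{m_l+1}$.
2. **One notion is universal** (Theorem 9). A single pair $(\mathcal C,\chi)$ matches every learner of size $s$, on every distribution and under any label noise. The logarithm of the *number* of compatible hypotheses is at most $m_l+\mathsf{desc}(A)+O(\log s)$ at constant accuracy. This gives an exact characterization up to polynomial factors (Corollary 10).
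3. **The length of the examples matters** (Theorems 12 and 13). At constant accuracy, unlabeled errors must be compared to precision $\tilde\Theta(1/(nN))$. On infinite domains no positive precision suffices.
4. **Efficiency cannot be preserved** (Theorem 15). Under the SXDH assumption, some problem is solved in polynomial time with no labels, yet every efficiently optimizable compatibility notion leaves an exponentially large search space.

### 1.3 Structure of this Paper

Section 2 gives the definitions. Section 3 proves the converse theorems and their information-theoretic limits, and Section 4 proves the computational limit. Section 5 discusses earlier work, and Section 6 lists open problems.

## 2. A FORMAL FRAMEWORK

The instance space is $\mathcal X=\{0,1\}^n$, except in Theorem 13. For a distribution $D$ on $\mathcal X$, let $d_D(f,h)=\Pr_{x\sim D}[f(x)\ne h(x)]$. An *$\epsilon$-cover* of a set of classifiers is a collection containing a classifier within distance $\epsilon$ of each member.

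A *hypothesis* is a name for a classifier, and several names may share one classifier. This already happens in co-training and in generative models, where a hypothesis carries parameters that are used only to measure compatibility. A *compatibility notion* is a function $\chi:\mathcal C\times\mathcal X\to[0,1]$. Following Balcan and Blum, we write

$$err_{unl}(h)=1-\mathbf E_{x\sim D}[\chi(h,x)],\qquad \mathcal C_{D,\chi}(\tau)=\{h\in\mathcal C: err_{unl}(h)\le\tau\}.$$

A *learner* is any randomized rule that maps $m_l$ labeled and $m_u$ unlabeled examples to a classifier. For a distribution $P$ on labeled examples with marginal $D$, let $e_A(P)$ be the expected error of the learner $A$. We write $e_A(D,f)$ when the labels are given by $f$.

**DEFINITION 1.** *An* assumption *is a set $\mathcal A$ of pairs $(D,f)$. A learner* learns $\mathcal A$ to error $\epsilon$ *if $e_A(D,f)\le\epsilon$ for all $(D,f)\in\mathcal A$.*

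**DEFINITION 2.** *The pair $(\mathcal C,\chi)$* explains *$\mathcal A$ with accuracy $\epsilon$, slack $\eta\in(0,1]$ and size $K$ if the following holds. For every $(D,f)\in\mathcal A$ there is $h\in\mathcal C$ such that $d_D(h,f)\le\epsilon$ and $\mathcal C_{D,\chi}(err_{unl}(h)+\eta)$ has an $\epsilon$-cover of size at most $K$. The explanation is* by counting *if this set itself has at most $K$ elements.*

These are the quantities in Theorems 5 and 13 of [Balcan and Blum 2010]. The slack there is tied to $\epsilon$. We make it a separate parameter, and Theorem 12 shows that a converse requires this. Their bound then takes the following form, proved in Appendix B.

**THEOREM 3 (after Balcan and Blum).** *Suppose that $\mathcal C$ is finite and $(\mathcal C,\chi)$ explains $\mathcal A$ with parameters $\epsilon,\eta,K$. Then one can achieve error $6\epsilon$ on $\mathcal A$, with probability $1-\delta$, using*

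$$m_u=O\Big(\big(\eta^{-2}+\epsilon^{-2}\big)\ln\frac{|\mathcal C|}{\delta}\Big),\qquad m_l=O\Big(\frac1\epsilon\ln\frac K\delta\Big).$$

## 3. SAMPLE COMPLEXITY RESULTS

Both of our constructions use a *tree of models*. This is a rooted tree with a distribution $Q_\theta$ of full support at each node $\theta$, and with the uniform distribution at the root. Given $0<g\le1/4$, let $\Theta$ be the set of nodes of depth at most $T=\lceil n/g\rceil$. Define

$$L_D(Q)=\mathbf E_{x\sim D}\ln\frac1{Q(x)},\qquad \Lambda(\theta,x)=\ln\frac1{Q_\theta(x)}+g\cdot\mathrm{depth}(\theta).$$

Let $\Lambda_D(\theta)=\mathbf E_{x\sim D}\Lambda(\theta,x)$ and $\Lambda_D^*=\min_{\theta\in\Theta}\Lambda_D(\theta)$. Call $\theta\in\Theta$ *near-optimal* for $D$ if $\Lambda_D(\theta)\le\Lambda_D^*+g$.

**LEMMA 4.** *If $\theta$ is near-optimal, then no child $\theta'$ of $\theta$ has $L_D(Q_{\theta'})<L_D(Q_\theta)-2g$.*

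PROOF. Comparison with the root gives $g\cdot\mathrm{depth}(\theta)\le n\ln2+g<n$. So the children of $\theta$ belong to $\Theta$. A child as in the statement would have $\Lambda_D(\theta')<\Lambda_D(\theta)-g\le\Lambda_D^*$, which is impossible. □

### 3.1 A Converse to the ε-Cover Bound

We first show that any score computed from $N$ examples can be expressed through a loss on single examples. For a class $\Theta\times F$ in which $(\theta,f)$ names the classifier $f$, write $err_{unl}(f)=\min_\theta err_{unl}(\theta,f)$.

**THEOREM 5.** *Let $F$ be a set of classifiers and let $0<\alpha\le1/2$. For each $f\in F$ let $\varphi_f:\mathcal X^N\to[0,1]$ be arbitrary, and put $S_f(D)=\mathbf E_{D^N}[\varphi_f]$. There are a set $\Theta$, a compatibility notion on $\Theta\times F$ and a number $\beta>0$ such that, for every $D$, some number $t_D$ satisfies*

$$\big|\,err_{unl}(f)-t_D-\beta\, S_f(D)\,\big|\le\beta\alpha\qquad\text{for all }f\in F.$$

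*Here $\ln|\Theta|=O\big(nN\alpha^{-2}(nN+\ln|F|)\big)$ and $1/\beta=O\big(N\alpha^{-2}(n+\ln(N/\alpha))\big)$.*

PROOF. Put $g=\alpha^2/(2N)$. A node with model $Q$ has one child for each $f\in F$, each sign $\sigma=\pm1$, and each sequence $v$ of fewer than $N$ points. To define the child, let $\tilde Q$ be the distribution on $\mathcal X^N$ proportional to $Q^N\exp(4\alpha\sigma\varphi_f)$. Let $\tilde Q(\cdot\mid v)$ be the law of its next coordinate given the prefix $v$. The child's model is

$$Q'=(1-g)\,\tilde Q(\cdot\mid v)+g\,2^{-n}.$$

Each node has at most $2|F|2^{nN}$ children, which gives the bound on $|\Theta|$.

We claim that every near-optimal $\theta$ satisfies

$$|S_f(D)-S_f(Q_\theta)|\le\alpha\qquad\text{for all }f\in F. \tag{1}$$

Suppose not. Write $Q=Q_\theta$, and choose $f,\sigma$ with $\sigma(S_f(D)-S_f(Q))>\alpha$. By Hoeffding's lemma,

$$\mathbf E_{D^N}\ln\frac{\tilde Q}{Q^N}=4\alpha\sigma S_f(D)-\ln\mathbf E_{Q^N}e^{4\alpha\sigma\varphi_f}>4\alpha^2-2\alpha^2=2\alpha^2.$$

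By the chain rule, the left side equals

$$\sum_{i=1}^N\ \mathbf E_{v\sim D^{i-1}}\big[L_D(Q)-L_D(\tilde Q(\cdot\mid v))\big].$$

So some prefix $v$ lowers the log loss by more than $2\alpha^2/N=4g$. Mixing with the uniform distribution raises it by at most $\ln\frac1{1-g}\le2g$. This contradicts Lemma 4 and proves (1).

Every model satisfies $Q_\theta(x)\ge g2^{-n}$. Hence, with $B=2n+1+\ln(1/g)$, the formula

$$1-\chi((\theta,f),x)=\frac{\Lambda(\theta,x)+g\,S_f(Q_\theta)}{B}$$

defines a function with values in $[0,1]$. Put $\beta=g/B$ and $t_D=\Lambda_D^*/B$.

Taking $\theta$ to be a minimizer of $\Lambda_D$ and using (1) gives $err_{unl}(f)\le t_D+\beta(S_f(D)+\alpha)$. For the lower bound, a near-optimal $\theta$ has $err_{unl}(\theta,f)\ge t_D+\beta(S_f(D)-\alpha)$ by (1). Any other $\theta$ has $err_{unl}(\theta,f)>t_D+\beta\ge t_D+\beta S_f(D)$. □

We now take the score of $f$ to be the error that a given learner makes when $f$ is the target.

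**THEOREM 6.** *Let $0<\epsilon\le 1/2$. Suppose $A$ learns $\mathcal A$ to error $\epsilon$, and all targets of $\mathcal A$ lie in $F$. Then a compatibility notion on some class $\mathcal C=\Theta\times F$ explains $\mathcal A$ with accuracy $8\epsilon$, size $2^{m_l+1}$ and slack*

$$\eta=\Omega\Big(\frac{\epsilon^3}{N(n+\ln(N/\epsilon))}\Big).$$

*We have $\ln|\mathcal C|=O(nN\epsilon^{-2}(nN+\ln|F|))$. The hypothesis $h$ of Definition 2 names the target itself, and every classifier $f'$ named in its compatible set has $e_A(D,f')\le2\epsilon$.*

PROOF. Let $\varphi_f(x_1,\dots,x_N)$ be the probability that $A$ misclassifies $x_N$ when it is given the first $m_l$ points labeled by $f$ and the next $m_u$ points unlabeled. Then $S_f(D)=e_A(D,f)$. Apply Theorem 5 with $\alpha=\epsilon/3$, and put $\eta=\beta\alpha$.

For $(D,f)\in\mathcal A$, let $h$ be the most compatible hypothesis of the form $(\theta,f)$. If $(\theta',f')$ has unlabeled error at most $err_{unl}(h)+\eta$, then Theorem 5 gives $e_A(D,f')\le e_A(D,f)+3\alpha\le2\epsilon$.

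The rest is the packing argument of Benedek and Itai [1991]. Among these classifiers choose a maximal family $f_1,\dots,f_K$ with pairwise distances greater than $8\epsilon$. This family is an $8\epsilon$-cover. When the target is $f_i$, the output of $A$ is within $4\epsilon$ of $f_i$ with probability at least $1/2$, by Markov's inequality. Once the sample points and the random bits are fixed, $A$ has at most $2^{m_l}$ possible outputs, and each is within $4\epsilon$ of at most one $f_i$. Taking expectations gives $K/2\le2^{m_l}$. □

**Interpretation:** The compatible set contains the target, and it contains only targets that $A$ learns from the same $m_l$ labels. If $F$ has VC-dimension $V\ge1$, then $\ln|F|=O(nV)$, so the unlabeled sample size in Theorem 3 is polynomial. Theorem 5 also shows that allowing compatibility over tuples, as in Note 1 of [Balcan and Blum 2010], adds no statistical power beyond polynomial factors.

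### 3.2 A Universal Notion of Compatibility

The notion in Theorem 6 is built from the learner, and its guarantee uses covers. We now remove both restrictions. We also allow arbitrary targets and arbitrary label noise.

Fix $s\ge\max(n,2)$ and $0<\alpha\le1/2$. A learner has *size $s$* if $m_l+m_u\le s$, it uses at most $s$ random bits, and its prediction is computed by a Boolean circuit with at most $s$ gates. The circuit's inputs are the examples, the random bits and the test point. For a circuit $G$, let $\mathsf{desc}(G)$ be the length of the shortest self-delimiting program that prints it. At most $2^k$ circuits have $\mathsf{desc}(G)\le k$. A fixed polynomial-time algorithm yields learners of polynomial size $s$ with description length $O(\log s)$.

#### 3.2.1 The models

Put $\gamma=\alpha/(6s)$, $g=\gamma^2/4$ and $M=\lceil(n+2)/\gamma^2\rceil$. Let $s'=c_0Ms$, where $c_0$ is a sufficiently large absolute constant. A node is a list $\theta=(c_1,\dots,c_j)$ of circuits $c_i:\mathcal X\to\{0,1\}$ with at most $s'$ gates each. Its model is

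$$Q_\theta(x)\ \propto\ \exp\Big(-\gamma\sum_i c_i(x)\Big).$$

A child is obtained by appending one circuit. Both $\ln|\Theta|$ and $\max\Lambda(\theta,x)$ are polynomial in $s/\alpha$.

A *tape* $Z$ consists of $s$ points and $s$ bits. We write $Z\sim\theta$ when the points are drawn independently from $Q_\theta$ and the bits are uniform. For a learner $A$ and $y\in\{0,1\}^{m_l}$, let $A_y(Z,\cdot)$ be the classifier that $A$ produces when it takes its examples and random bits from $Z$ and its labels from $y$.

**LEMMA 7.** *Let $P$ have marginal $D$, let $\theta$ be near-optimal for $D$, and let $A$ have size $s$.*

(a) *Replacing the unlabeled examples of $A$ by samples from $Q_\theta$ raises its expected error by at most $\alpha/2$.*

(b) $\mathbf E_{Z\sim\theta}\big[\min_y err_P(A_y(Z,\cdot))\big]\le e_A(P)+\alpha/2$.

PROOF. Write $Q=Q_\theta$. Appending a circuit $c$ changes the log loss by

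$$\gamma\mathbf E_D[c]+\ln\mathbf E_Q[e^{-\gamma c}]\le\gamma(\mathbf E_D[c]-\mathbf E_Q[c])+\gamma^2/8.$$

Since $2g=\gamma^2/2$, Lemma 4 implies

$$\mathbf E_Q[c]\le\mathbf E_D[c]+\gamma\qquad\text{for every circuit }c\text{ with at most }s'\text{ gates}. \tag{2}$$

List the examples of $A$ with the unlabeled ones first, and regard those as carrying labels that $A$ ignores. For a sequence $v$ of labeled examples, let $W(v)$ be the expected error of $A$ when its input begins with $v$ and the remaining examples come from $P$. Thus $W(\emptyset)=e_A(P)$. For $|v|<m_l+m_u$, define

$$\psi(x)=\min_{b\in\{0,1\}}W(v,(x,b)).$$

The true label is one of the two choices, so $\mathbf E_D[\psi]\le W(v)$.

The quantity $W(v,(x,b))$ is the expectation of a bit, taken over the later examples, the random bits of $A$ and a labeled test point. Once these are fixed, the bit is computed from $(x,b)$ by $s+O(1)$ gates. By Hoeffding's inequality and a union bound, some $M$ fixed draws approximate $W(v,(x,b))$ to within $\gamma$ for all $2^{n+1}$ pairs $(x,b)$.

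Let $\hat\psi$ be the resulting approximation of $\psi$. Each set $\{x:\hat\psi(x)>t\}$ is recognized by $O(Ms)$ gates. Integrating (2) over $t\in[0,1]$ gives $\mathbf E_Q[\hat\psi]\le\mathbf E_D[\hat\psi]+\gamma$. Therefore

$$\mathbf E_Q[\psi]\le W(v)+3\gamma.$$

Now build $v$ one example at a time, drawing each point from $Q$ and giving it the label that attains $\psi$. Each step raises the expectation of $W$ by at most $3\gamma$, and $3\gamma s=\alpha/2$. Stopping after the unlabeled examples proves (a). Continuing to the end proves (b), because choosing all labels after seeing the whole tape can only lower the error. □

#### 3.2.2 Making near-optimal models rare

There may be exponentially many near-optimal models. The next lemma thins them out with offsets that do not depend on the distribution. It uses the exponential shifts of Miller et al. [2013].

**LEMMA 8.** *Let $\Lambda:\Theta\times\mathcal X\to[0,B]$ with $\Theta$ finite, and put $\zeta=g/(8\ln(4|\Theta|))$. There are offsets $\xi_\theta\in[0,g/2]$ such that, for every $D$, at most*

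$$k=n\big\lceil2(B/\zeta)^2\ln(4|\Theta|)\big\rceil+2$$

*elements $\theta$ have $\Lambda_D(\theta)+\xi_\theta$ within $\zeta$ of its minimum. All of them are near-optimal for $D$.*

PROOF. Assume $|\Theta|>k$, since otherwise zero offsets suffice. Let $r_\theta$ be independent exponential variables of mean $4\zeta$, and put $\xi_\theta=g/2-r_\theta$. We have $\Pr[r_\theta>g/2]=1/(4|\Theta|)$. So all offsets lie in $[0,g/2]$ with probability at least $3/4$.

Fix a distribution $\hat D$ and consider the scores $r_\theta-\Lambda_{\hat D}(\theta)$. Condition on which $k$ scores are largest, and on the values of all the others. Let $t$ be the largest of the others. The top $k$ scores are now independent, each conditioned to exceed $t$. By memorylessness, each is at most $t+2\zeta$ with probability at most $1-e^{-1/2}<1/2$. Hence the probability that more than $k$ scores lie within $2\zeta$ of the maximum is at most $2^{-k}$.

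Put $R_0=(k-2)/n$, and apply this bound to every empirical distribution on $R_0$ points. There are at most $2^{k-2}$ of them, so the total failure probability is at most $1/4$. Fix offsets for which neither kind of failure occurs.

For any $D$, Hoeffding's inequality supplies an empirical distribution $\hat D$ on $R_0$ points with $|\Lambda_{\hat D}(\theta)-\Lambda_D(\theta)|\le\zeta/2$ for all $\theta$. An element within $\zeta$ of the minimum for $D$ is within $2\zeta$ of the minimum for $\hat D$, so there are at most $k$ such elements. Each has $\Lambda_D(\theta)\le\Lambda_D^*+g/2+\zeta\le\Lambda^*_D+g$. □

#### 3.2.3 The main theorem

**THEOREM 9.** *For every $n$, $s$ and $\alpha$ as above, there are a pair $(\mathcal C,\chi)$ and a slack $\eta$, with $\ln|\mathcal C|$ and $1/\eta$ polynomial in $s/\alpha$, for which the following holds. For every learner $A$ of size $s$ and every distribution $P$ on labeled examples, with marginal $D$, some $h\in\mathcal C$ satisfies*

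$$err_P(h)\le e_A(P)+\alpha$$

*and*

$$\log_2\big|\mathcal C_{D,\chi}(err_{unl}(h)+\eta)\big|\le m_l+\mathsf{desc}(A)+O(\log(s/\alpha)).$$

PROOF. *Step 1: a fixed list of tapes for each model.* There are $2^{O(s\log s)}$ classifiers computed by circuits with $s$ gates. So for some $r=O(\alpha^{-2}s\log s)$, every $P$ has a labeled sample $V$ of size $r$ on which the empirical error of each of these classifiers is within $\alpha/6$ of its true error.

For each learner $A$ of size $s$ and each labeled sample $V$ of size $r$, define

$$\varphi_{A,V}(Z)=\min_y\ \widehat{err}_V(A_y(Z,\cdot)).$$

There are $2^{\mathrm{poly}(s/\alpha)}$ such functions. By Markov's inequality, a tape $Z\sim\theta$ satisfies

$$\varphi_{A,V}(Z)\le\mathbf E_{Z'\sim\theta}[\varphi_{A,V}(Z')]+\alpha/6 \tag{3}$$

with probability at least $\alpha/12$. By a union bound, for some $R=\mathrm{poly}(s/\alpha)$ we can fix tapes $Z_{\theta,1},\dots,Z_{\theta,R}$ for each $\theta$ so that every pair $(A,V)$ satisfies (3) on at least one of them.

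*Step 2: the pair $(\mathcal C,\chi)$.* A hypothesis is a triple $(\theta,j,G)$. Here $\theta\in\Theta$, $j\le R$, and $G$ is a circuit with at most $s$ gates that reads a tape and a point. The hypothesis predicts $G(Z_{\theta,j},x)$.

Let $k_0=O(s\log s)$ bound $\mathsf{desc}(G)$ over these circuits. Take $\xi$, $\zeta$ and $k$ from Lemma 8, and put $\kappa=\zeta/(k_0+1)$. With $B'=1+\max\Lambda$, define

$$1-\chi((\theta,j,G),x)=\frac{\Lambda(\theta,x)+\xi_\theta+\kappa\,\mathsf{desc}(G)}{B'},\qquad \eta=\frac\kappa{B'}.$$

This loss lies in $[0,1]$, and $\ln|\mathcal C|$ and $1/\eta$ are polynomial in $s/\alpha$.

*Step 3: an accurate hypothesis.* Given $A$ and $P$, let $\theta$ minimize $\Lambda_D(\theta)+\xi_\theta$. It is near-optimal by Lemma 8. Choose $V$ for $P$ as in Step 1. Choose $j$ so that $Z_{\theta,j}$ satisfies (3), and choose $y$ attaining $\varphi_{A,V}(Z_{\theta,j})$. Put $h=(\theta,j,A_y)$. Passing from $P$ to $V$, applying (3), and passing back gives

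$$err_P(h)\le\mathbf E_{Z\sim\theta}\big[\min_{y'} err_P(A_{y'}(Z,\cdot))\big]+\alpha/2\le e_A(P)+\alpha,$$

where the last step is Lemma 7(b).

*Step 4: counting.* Suppose $(\theta',j',G')$ has unlabeled error at most $err_{unl}(h)+\eta$. Then

$$\big[\Lambda_D(\theta')+\xi_{\theta'}-\Lambda_D(\theta)-\xi_\theta\big]+\kappa\,\mathsf{desc}(G')\le\kappa\,(\mathsf{desc}(A_y)+1)\le\zeta.$$

Both terms on the left are nonnegative. So $\theta'$ is one of at most $k$ models, and $\mathsf{desc}(G')\le\mathsf{desc}(A_y)+1$. The compatible set therefore has at most $kR\,2^{\mathsf{desc}(A_y)+1}$ elements. Finally, $\mathsf{desc}(A_y)\le\mathsf{desc}(A)+m_l+O(\log s)$, and $kR$ is polynomial in $s/\alpha$. □

**Interpretation:** The only term of the universal loss that depends on the data is a log-likelihood. So generative modeling, which appears in [Balcan and Blum 2010] as an extreme case, is enough to simulate every other use of unlabeled data. No model in $\Theta$ need be statistically close to $D$, and the target need not belong to any particular class.

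**Note (arbitrary learners):** Theorem 9 remains true if circuits may use one additional gate, computing any fixed Boolean function of $\mathrm{poly}(s)$ inputs. The counts of circuits become $2^{\mathrm{poly}(s)}$, and nothing else in the proof changes.

Now let $A$ be any learner, with no bound on its computation. Let $\pi$ be the probability that it predicts 1, given its examples and the test point. Comparing $\pi$ with a random threshold of $\lceil\log_2(1/\alpha)\rceil$ bits changes the expected error by at most $\alpha$. The resulting learner can be taken as a single gate, with description length $O(\log s)$.

**COROLLARY 10.** *Let $\mathcal A_n$ be an assumption on $\{0,1\}^n$ for each $n$, and let $\log_2 n\le\mu(n)\le\mathrm{poly}(n)$. The following are equivalent.*

1. *For every $\epsilon$, some learner learns $\mathcal A_n$ to error $\epsilon$ from $\mathrm{poly}(\mu,1/\epsilon)$ labeled and $\mathrm{poly}(n,1/\epsilon)$ unlabeled examples.*
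2. *For every $\epsilon$, some pair explains $\mathcal A_n$ with accuracy $\epsilon$, with $\ln K\le\mathrm{poly}(\mu,1/\epsilon)$, and with $\ln|\mathcal C|,\,1/\eta\le\mathrm{poly}(n,1/\epsilon)$.*
3. *Statement 2 holds with an explanation by counting.*

PROOF. Theorem 9 and the Note, applied with $\alpha=\epsilon/3$ to a learner of error $\epsilon/3$, show that 1 implies 3. Clearly 3 implies 2. Theorem 3 shows that 2 implies 1. □

An additive logarithmic term is unavoidable for counting, although Theorem 6 has none for covers. Appendix B gives an assumption that is learnable with no labels, for which every explanation by counting has $K=\Omega(m_u)$.

### 3.3 Lower Bounds

All our lower bounds use the same setting. The domain consists of $\ell$ *test points* $1,\dots,\ell$ and a disjoint *signal space*. For $z\in\{0,1\}^\ell$, the target $f_z$ labels test point $i$ by $z_i$ and is zero on the signal space. Fix $0<p\le1/2$. For a distribution $E$ on the signal space, let $D[E]$ draw from $E$ with probability $p$, and otherwise draw a uniform test point.

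In each assumption below, every $f_z$ occurs as a target. Suppose $(\mathcal C,\chi)$ explains the assumption with accuracy $1/16$, slack $\eta$ and size $K$. We place no restriction on $|\mathcal C|$. Define

$$t_z(E)=\inf\{err_{unl}(h)\text{ under }D[E]\ :\ h\text{ differs from }z\text{ on at most }\ell/8\text{ test points}\}.$$

Let $\bar t(E)$ be the average of $t_z(E)$ over all $z$, and put $\rho=Ke^{-\ell/8}$. Each test point has mass at least $1/(2\ell)$. So classifiers at distance at most $1/16$ differ on at most $\ell/8$ test points, and the infimum is over a nonempty set.

As an infimum of affine functions, $t_z$ is *concave*. Thus $\mathbf E[t_z(E')]\le t_z(\mathbf E[E'])$ for a random distribution $E'$, and the same holds for $\bar t$.

**LEMMA 11.** *If $(D[E],f_z)$ belongs to the assumption, then $t_{z'}(E)\ge t_z(E)+\eta$ for all but a $\rho$ fraction of the strings $z'$. Consequently $t_z(E)\le\bar t(E)-\eta+2\rho$.*

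PROOF. Let $h$ be as in Definition 2, so that $t_z(E)\le err_{unl}(h)$. If $t_{z'}(E)<t_z(E)+\eta$, then the compatible set of $h$ contains a hypothesis within Hamming distance $\ell/8$ of $z'$ on the test points. So $z'$ is within distance $\ell/4$ of one of the $K$ elements of the cover. A Hamming ball of that radius contains at most an $e^{-\ell/8}$ fraction of all strings. This proves the first claim. The second follows because $t_{z'}\ge0$ and $t_z+\eta\le2$. □

**THEOREM 12.** *For all $\ell$, $J$ and $p$ there is an assumption on $n=2\ell J+1$ bits with the following properties. It is learned to any error $\epsilon$ from no labels and $O(p^{-1}\log(\ell/\epsilon))$ unlabeled examples. Every explanation of it with accuracy $1/16$ satisfies*

$$\eta\le p/J+2Ke^{-\ell/8}.$$

PROOF. A signal has $J$ blocks, each consisting of $\ell$ pairs of bits. The bits of a pair are indexed by 0 and 1. For a signal $w$, let $E_j^w$ be uniform on the signals that agree with $w$ in the first $j$ blocks. For $j<J$, let $E_{j,z}^w$ be uniform on those that also agree with $w$ in bit $z_i$ of the $i$th pair of block $j+1$, for every $i$. The assumption consists of all pairs $(D[E_{j,z}^w],f_z)$.

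Given $O(\log(\ell/\epsilon))$ signals, all $\ell$ free bits of block $j+1$ take both values with probability at least $1-\epsilon/2$. The learner finds the first nonconstant block and reads off $z$.

Now let $w$ be uniform, and put $a_j=\mathbf E_w[\bar t(E_j^w)]$. The distribution $E_j^w$ is an average of distributions $E_{j,z}^{w'}$, and each of these is an average of distributions $E_{j+1}^{w''}$. By concavity, Lemma 11, and concavity again,

$$\mathbf E_w[t_z(E_{j+1}^w)]\le\mathbf E_w[t_z(E_{j,z}^w)]\le\mathbf E_w[\bar t(E_{j,z}^w)]-\eta+2\rho\le a_j-\eta+2\rho.$$

Averaging over $z$ gives $a_{j+1}\le a_j-\eta+2\rho$. Changing $E$ changes every unlabeled error by at most $p$, so $a_0-a_J\le p$. Summing over $j$ proves the theorem. □

**Interpretation:** Take $\ell=\lceil16\ln(J/p)\rceil$. Every explanation of size at most $J/p$ then has $\eta\le3p/J=\tilde O(1/(nN))$. Theorem 6 achieves size 2 with slack $\tilde\Omega(1/(nN))$, so its slack is optimal up to logarithmic factors at constant accuracy. In particular, the model would be incomplete if the slack had to depend only on $\epsilon$.

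On infinite domains no slack suffices, even if compatibility may depend on several examples.

**THEOREM 13.** *For all $k$, $\ell$ and $\epsilon>0$ there is an assumption on an infinite domain that is learned to error $\epsilon$ from no labels and $O(k+\log(1/\epsilon))$ unlabeled examples. Every explanation of it with accuracy $1/16$ and positive slack has $K\ge e^{\ell/8}$, even if $\chi$ is a function of $k$ independent examples.*

PROOF. Take $p=1/2$ and infinitely many blocks. Block $j$ contains a *key* and $\ell$ pairs of entries, all in the field of order $q_j=2^{j+c}$. The parameter $w$ assigns a polynomial of degree less than $k$ to every entry. Keys are independent and uniform. A *fixed* entry equals its polynomial evaluated at the key of its block, and the other entries are independent and uniform. Define $E_j^w$, $E_{j,z}^w$ and the assumption by fixing the same entries as in Theorem 12.

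The learner takes $k+1$ signals and checks, for each entry, whether its values fit a polynomial of degree less than $k$. The first block with a failure reveals $z$, unless keys collide in some block or a free entry of block $j+1$ fits by accident. These events have total probability at most $((k+1)^2+\ell)2^{-c}$. We choose $c$ to make this at most $\epsilon/2$.

Lemma 11 holds unchanged for $k$-tuples. Choose the polynomials in $w$ independently and uniformly. At $k$ distinct keys, a random polynomial takes independent uniform values. So fixing further entries of block $j$ changes the average law of $k$ examples by at most $k^2/q_j$ in total variation. For all $z$ and $z'$, the bounded sequence

$$t_{z'}(E_0^w),\ t_{z'}(E_{0,z}^w),\ t_{z'}(E_1^w),\ t_{z'}(E_{1,z}^w),\ \dots$$

is therefore a supermartingale up to summable deterministic errors. It converges almost surely. Its limit does not depend on $z$, because the terms $t_{z'}(E_j^w)$ do not.

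Fix a $w$ for which all these sequences converge, and let $z$ be a string with the largest limit. For large $j$, every $z'$ satisfies $t_{z'}(E_{j,z}^w)<t_z(E_{j,z}^w)+\eta$. Lemma 11 gives $\rho\ge1$. □

## 4. ALGORITHMIC RESULTS

Theorem 9 says nothing about the time needed to optimize $\chi$. We now show that, under a cryptographic assumption, no efficient version exists. The optimization problem in question is the natural one for the model: minimize unlabeled error subject to fitting the labels.

**DEFINITION 14.** *A sequence of pairs $(\mathcal C_n,\chi_n)$ is* tractable *if $\ln|\mathcal C_n|\le\mathrm{poly}(n)$ and a randomized algorithm solves the following problem with probability at least $2/3$. Given an unlabeled sample, a labeled sample, an integer $b$ and a tolerance $\gamma$, estimate to within $\gamma$ the least empirical unlabeled error of a hypothesis with at most $b$ mistakes. The running time must be polynomial in the input length and $1/\gamma$.*

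Let $G_1,G_2,G_T$ be a sequence of groups of $\lambda$-bit prime order $q$, with elements of $O(\lambda)$ bits. Assume that group operations, sampling, and a nondegenerate bilinear map $e:G_1\times G_2\to G_T$ are efficient. The *SXDH assumption* states that the decisional Diffie–Hellman problem is hard for polynomial-size circuits in both $G_1$ and $G_2$.

**THEOREM 15.** *Assume SXDH. There is an assumption with targets $f_z$, $z\in\{0,1\}^\lambda$, on examples of $O(\lambda^2)$ bits, that is learned to any error $\epsilon$ in polynomial time from no labels and $O(\lambda\log(1/\epsilon))$ unlabeled examples. Every tractable explanation of it with accuracy $1/16$ and inverse-polynomial slack has $\ln K=\Omega(\lambda)$.*

PROOF. Take $\ell=\lambda$ and $p=1/\ell$. A signal consists of $\ell$ quadruples $(a_i,b_i,a_i',b_i')\in G_1^2\times G_2^2$, where the $a_i$ and $a_i'$ are independent uniform nonidentity elements. Under $E_0$, the $b_i$ and $b_i'$ are independent and uniform. For $\sigma,\sigma'\in\mathbb Z_q^\ell$, the distribution $E^{\sigma,\sigma'}$ has $b_i=a_i^{\sigma_i}$ and $b_i'=(a_i')^{\sigma_i'}$.

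For uniform $(\sigma,\sigma')$, the average of $E^{\sigma,\sigma'}$ is exactly $E_0$. Under SXDH, polynomially many samples from one random $E^{\sigma,\sigma'}$ are computationally indistinguishable from samples of $E_0$. This follows from Appendix A by a hybrid argument over the $2\ell$ exponents.

Given $z$, draw $\sigma,\sigma',\tau,\tau'$ uniformly, subject to

$$\tau_i'=\sigma_i\quad\text{and}\quad\tau_i=\sigma_i'\qquad\text{whenever }z_i=1.$$

Each of the pairs $(\sigma,\sigma')$ and $(\tau,\tau')$ is uniform by itself. Put

$$E_z=\tfrac12E^{\sigma,\sigma'}+\tfrac12E^{\tau,\tau'}.$$

Call the draw *generic* if, for each $i$, the only equalities between one of $\sigma_i,\tau_i$ and one of $\sigma_i',\tau_i'$ are those imposed above. A draw is generic with probability at least $1-4\ell/q$. The assumption consists of the pairs $(D[E_z],f_z)$ for all $z$ and all generic draws.

*The learner.* For two signals $x$ and $\hat x$, test $i$ checks whether $e(b_i,\hat a_i')=e(a_i,\hat b_i')$. It passes exactly when the two signals come from different components and $z_i=1$. The learner sets $z_i=1$ if some pair passes test $i$. It is correct once it has seen both components.

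*The lower bound.* Suppose a tractable pair explains the assumption. Run the algorithm of Definition 14 on polynomially many samples from $D[E]$, with the test points labeled by $z$ and with $b=\lfloor\ell/8\rfloor$. By uniform convergence over $\mathcal C$, and by taking a median of repeated runs, we obtain an efficient $[0,1]$-valued estimate whose expectation is within $\eta/10$ of $t_z(E)$. This estimate cannot distinguish $E^{\sigma,\sigma'}$ from $E_0$. Hence, for all large $\lambda$ and all $z$,

$$t_z(E_0)-\eta/4\le\mathbf E\big[t_z(E^{\sigma,\sigma'})\big].$$

We now use concavity, Lemma 11 on the generic draws, and concavity again:

$$\mathbf E\big[t_z(E^{\sigma,\sigma'})\big]\le\mathbf E[t_z(E_z)]\le\mathbf E[\bar t(E_z)]-\eta+2\rho+\frac{8\ell}q\le\bar t(E_0)-\eta+2\rho+\frac{8\ell}q.$$

Combine the two displays and average over $z$. This gives $3\eta/4\le2\rho+8\ell/q$. So for large $\lambda$ we have $K\ge\frac\eta4e^{\ell/8}$. □

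**Interpretation:** The targets form a class of $2^\lambda$ functions, so a tractable notion reduces the logarithm of the search space by at most a constant factor. Yet unlabeled data is valuable here. A supervised learner with $\lambda/10$ examples usually sees no signal, and then learns nothing about most test points.

**Note:** A loss on *pairs* of examples does explain this assumption efficiently. Let $r\in\{0,1\}^\ell$ record which tests a pair passes, with $r=0$ unless both examples are signals. Then $r=z$ with probability $p^2/2$, and $r=0$ otherwise. Give $f_{z'}$ the loss

$$\tfrac12\mathbf 1[r\notin\{0,z'\}]+\tfrac{p^2}8\mathbf 1[z'\ne0].$$

The target beats every other hypothesis by at least $p^2/8$. Only $0$ and the observed values of $r$ need to be compared individually, so the optimization is easy. Pairs therefore add computational power, although by Theorem 5 they add no statistical power beyond polynomial factors.

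## 5. RELATED MODELS

### 5.1 The Value of Unlabeled Data

Ben-David et al. [2008], Darnstädt et al. [2013] and Golovnev et al. [2019] study how much unlabeled data can help when no compatibility is assumed. Garg and Liang [2020] extend the sufficient conditions of Balcan and Blum to representation learning. Mey and Loog [2019] survey the area.

Dughmi and Pour [2026] construct a learner that competes with all error guarantees certifiable from unlabeled data. Running a learner on all labelings of a sample to obtain a cover goes back to Benedek and Itai [1991], and is developed by Hopkins et al. [2022]. These works build learners or sample-dependent covers. Our problem is to produce one fixed loss whose sublevel sets are small.

### 5.2 Loss Minimization and Indistinguishability

The principle that a distinguisher can be used to improve a model underlies the regularity lemma of Trevisan et al. [2009]. Błasiok et al. [2024] use it to show that loss minimization over a large class yields multicalibration, and Dwork and Tankala [2025] develop related simulators. Alvarez-Melis et al. [2022] and Cao and Vempala [2025] apply it to the log loss of sequence models.

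Lemma 4, inequalities (1) and (2), and the hybrid argument for Lemma 7(a) follow this line of work. The penalties are in the style of Barron and Cover [1991]. Lemma 8 is a relative of the isolation lemma [Mulmuley et al. 1987]. The representation of arbitrary learners by compatibility, the counting bound, and the lower bounds are new to our knowledge.

### 5.3 Property Elicitation

Elicitation asks which statistics minimize an expected loss [Frongillo and Kash 2015]. Casalaina-Martin et al. [2017] show that, for exact elicitation with one observation, a statistic as simple as the 2-norm can require reporting the whole distribution. Theorem 5 shows that approximate elicitation needs only a number of bits polynomial in the logarithm of the domain size.

Our lower bounds iterate the concavity obstruction familiar from that literature. A similar use of trees limits approximation by differences of convex functions [Cepedello Boiso 1998]. The swapped exponents in Theorem 15 are modeled on counterexamples to circular security [Acar et al. 2010; Cash et al. 2012].

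## 6. CONCLUSIONS

For examples of finite length, the compatibility model describes all of semi-supervised learning, up to polynomial factors in the sample sizes. Any saving of labels can be obtained by ranking hypotheses according to a penalized likelihood and then choosing among the first few. The finite length is essential, and under SXDH the ranking cannot in general be computed efficiently.

### 6.1 Open Problems and Future Directions

Our unlabeled sample sizes are polynomials of large degree. What is the smallest possible overhead? Theorem 15 rules out efficient optimization, but it leaves open whether a universal $\chi$ can be *evaluated* in polynomial time. Ours involves a partition function. Finally, does some fixed tuple size $k$ make the model complete for efficient learners, or is there a computational analog of Theorem 13 for every $k$?

## A. STANDARD RESULTS

**Hoeffding's bounds.** If $Y\in[0,1]$, then $\ln\mathbf E[e^{tY}]\le t\,\mathbf E[Y]+t^2/8$ for all real $t$. The average of $M$ independent copies exceeds $\mathbf E[Y]+\gamma$ with probability at most $e^{-2M\gamma^2}$, and the same holds for the lower tail.

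**Diffie–Hellman samples** [Naor and Reingold 1997]. Suppose the decisional Diffie–Hellman problem is hard in a group of prime order $q$, and let $\sigma$ be uniform in $\mathbb Z_q$. Then polynomially many pairs $(a,a^\sigma)$, with independent uniform $a$, are computationally indistinguishable from independent uniform pairs.

**Local Borsuk–Ulam theorem** [Fan 1952; Chase et al. 2024]. Suppose finitely many closed sets cover the sphere $S^{\ell-1}$, and none contains two antipodal points. Then some point lies in at least $\ell/2$ of the sets.

## B. ADDITIONAL PROOFS

**Proof of Theorem 3.** With probability $1-\delta/2$, the unlabeled sample estimates all unlabeled errors to within $\eta/2$ and all pairwise distances to within $\epsilon$. Scan $\mathcal C$ in increasing order of empirical unlabeled error. Keep a hypothesis if its empirical distance from every kept one exceeds $3\epsilon$, and stop when $K$ have been kept.

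Let $h$ be as in Definition 2. Everything preceding $h$ in this order belongs to $\mathcal C_{D,\chi}(err_{unl}(h)+\eta)$. Suppose $h$ has empirical distance greater than $3\epsilon$ from every kept hypothesis. Then the scan stopped before reaching $h$. So this set contains $K+1$ hypotheses at pairwise true distances greater than $2\epsilon$, which contradicts the size of its cover.

Hence some kept hypothesis is within $4\epsilon$ of $h$, and has error at most $5\epsilon$. By multiplicative Chernoff bounds, the kept hypothesis with the fewest mistakes on the labeled sample has error at most $6\epsilon$, with probability $1-\delta/2$. □

**The logarithmic term in Theorem 9.** Take test points $1,\dots,\ell$ and signals $(i,\pm)$. For $v\in\mathbb R^\ell$ with $\|v\|_1=1$, let $D_v$ give mass $|v_i|/2$ to each of the points $i$ and $(i,\operatorname{sign}v_i)$. The target labels $i$ by $\mathbf 1[v_i>0]$ and is zero on signals. Copying the observed signs gives expected error at most $\ell/m_u$, with no labels.

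Suppose a finite class explains this assumption by counting, with accuracy $1/8$. For each $h$, let $U_h$ be the closure of the set of $v$ for which $h$ serves in Definition 2. The error of $h$ is continuous in $v$, and its errors at $v$ and $-v$ sum to at least $1/2$. So no $U_h$ contains antipodal points.

By the local Borsuk–Ulam theorem, some $v^*$ lies in at least $\ell/2$ of these sets. Among the corresponding hypotheses, let $h$ have the largest unlabeled error under $D_{v^*}$. There are points $v$ arbitrarily close to $v^*$ at which $h$ serves. By continuity, its compatible set at such a point contains all of these hypotheses. Therefore $K\ge\ell/2$, which is $\Omega(m_u)$ at constant error. □
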